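# Over-Specifying the Rank Removes Uninformative Local Maxima in Semi-Symmetric Tensor PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-symmetric tensor PCA (SS-TPCA) summarizes $T$ networks on $p$ common nodes by a low-rank principal network and a loading vector. The fitted rank is usually treated as a modelling choice. We ask what it does to the optimization problem. Consider a signal of bounded rank and strength $d$ in Gaussian noise, with $T=O(p)$. At the true rank, the objective has uninformative local maxima with probability at least $1/2-o(1)$ whenever $d\ll\sqrt{pT}$. At rank $\lfloor p/2\rfloor$, with high probability every local maximizer reveals the principal network once $d$ exceeds $p^{1/2}T^{1/4}$ by a polylogarithmic factor. This is the conjectured limit of all polynomial-time methods. Alternating maximization at this rank, followed by one low-rank sweep, therefore succeeds from almost every initialization and needs no knowledge of the true rank. The threshold is sharp up to logarithms: below it, even the global maximizer of the over-specified problem is uninformative.

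## 1 Introduction

A series of networks on a common node set can be stacked into a tensor with symmetric slices. Weylandt and Michailidis (2022) approximate such a tensor by $d\,V\circ V\circ u$, where the projector $VV^\top$ is a principal network and $u$ is a loading vector. They fit it by alternating between an eigendecomposition and a closed-form loading update. Because the problem is non-convex, their guarantees require an initial loading within a constant angle of the truth.

Presenting this work, Weylandt (2022) makes two practical observations: the algorithm is somewhat sensitive to initialization, and an overly large rank usually does no harm. We ask whether the two are connected. *Can a deliberately wrong rank replace a good initialization?*

The question is particular to SS-TPCA. In most low-rank models, superfluous components can be given zero weight. Here all fitted eigenvectors have equal weight, so the larger model does not contain the smaller one. A rank-$p/2$ fit to a rank-one signal consists almost entirely of noise. We show that this fit nevertheless has a much better landscape than the correct one, and we determine its statistical price.

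### 1.1 Selected Background and Related Work

Weylandt and Michailidis (2022) treat a rank-$r$ signal with a warm start and $d\gtrsim r\sqrt{pT}$. Liu et al. (2023) extend the method to multi-modal data and prove convergence from a suitable initializer. For the broader common subspace model, Agterberg (2026) shows that spectrally initialized gradient descent succeeds at bounded rank when $d\gtrsim p^{1/2}T^{1/4}$, and gives a matching low-degree lower bound. These guarantees use the true rank.

For a $p\times p\times p$ spiked tensor (Montanari and Richard, 2014), three scales are familiar. Maximum likelihood succeeds at $p^{1/2}$. Unfolding and partial traces succeed near $p^{3/4}$ (Hopkins et al., 2015, 2016). Randomly initialized power iteration succeeds near $p$ (Huang et al., 2022; Wu and Zhou, 2024). The last gap is attributed to uninformative local maxima (Ben Arous et al., 2019; Ros et al., 2019) and to free energy wells (Ben Arous et al., 2020).

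Several modifications of local search reach the middle scale, provably or conjecturally. They include homotopy (Anandkumar et al., 2017), averaged gradients (Biroli et al., 2020), and time averages of Markov chains (Das and Schramm, 2026). Closest to our theme, Ding et al. (2025, 2026) show that matrix over-parameterization helps stochastic gradient methods that use fresh samples and a tailored initialization. These results follow particular trajectories and do not exclude bad local maxima elsewhere.

Kileel et al. (2021) control the local maxima, within a superlevel set, of an objective built from the singular subspace of an unfolding. The general idea that extra rank improves a landscape comes from low-rank semidefinite programming (Boumal et al., 2016; Mei et al., 2017). Apart from unfolding itself, we know of no earlier least-squares fit to a spiked tensor whose local maxima are all proved informative at the computational threshold.

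### 1.2 Notation

For a tensor $\mathcal X$ with symmetric $p\times p$ slices $X_1,\dots,X_T$, write
$$X(u)=\sum_t u_tX_t,\qquad \mathcal X[P]=(\langle X_t,P\rangle)_{t\le T}.$$
The unit sphere of $\mathbb R^T$ is $\mathbb S$, and $\mathcal G_s$ is the manifold of rank-$s$ orthogonal projectors on $\mathbb R^p$. Eigenvalues are ordered $\lambda_1\ge\dots\ge\lambda_p$. For matrices, $\|\cdot\|$ is the operator norm. For random variables, $\|\cdot\|_q$ is the $L^q$ norm. A GOE matrix is symmetric with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it.

We fix $M\ge3$, assume $2\le T\le Mp$, and put $L=\log p$. Constants $C$ depend only on $M$, and $p$ is sufficiently large in terms of $M$.

### 1.3 Our Contributions

Our main result excludes all uninformative local maxima under an explicit trade-off between fitted rank and signal strength (Theorem 1). We show that this condition is sharp up to logarithms when the fitted rank is proportional to $p$ (Theorem 2). We also show that the conclusion fails at the true rank, even at much larger signal strengths (Theorem 3).

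Section 2 describes the model and algorithm. Section 3 states the results and outlines the main proof, and Section 4 discusses limitations. Full proofs are in the Supplementary Materials.

## 2 Semi-Symmetric Tensor PCA with a Working Rank

We observe
$$X_t=d\,u_{*t}P_*+E_t,\qquad t=1,\dots,T,\tag{1}$$
where $d>0$, $u_*\in\mathbb S$, $P_*=V_*V_*^\top\in\mathcal G_r$, and the slices $E_t$ of the noise tensor $\mathcal E$ are independent GOE matrices. Least-squares SS-TPCA with *working rank* $s\le p/2$ maximizes
$$f(u,P)=\langle X(u),P\rangle\quad\text{over }\mathbb S\times\mathcal G_s .$$
For fixed $u$, the maximum is $F(u)=\sum_{i\le s}\lambda_i(X(u))$. It is attained at the projector $P(u)$ onto the top $s$ eigenvectors.

> **Algorithm 1 (alternating maximization at working rank $s$).** Given $u^{(0)}\in\mathbb S$, repeat:
> 1. $P^{(k+1)}=P(u^{(k)})$.
> 2. $u^{(k+1)}=\mathcal X[P^{(k+1)}]\,/\,\|\mathcal X[P^{(k+1)}]\|$.

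This is the iteration of Weylandt and Michailidis with eigenvalues sorted algebraically, so that each step is an exact block maximization. Their paper sorts by magnitude, and we do not analyze that variant.

**Proposition 1.** *Suppose $T-1\le s(p-s)$. Almost surely, for almost every $u^{(0)}$, Algorithm 1 converges to a local maximizer of $f$.*

It remains to decide which local maximizers are useful. The aggregated network is $X(u)=d\langle u,u_*\rangle P_*+E(u)$, and its noise has norm of order $\sqrt p$. Its signal-to-noise ratio is therefore
$$\vartheta(u)=d\,|\langle u,u_*\rangle|/\sqrt p .$$
We call $u$ *informative* if $\vartheta(u)\to\infty$. In that case $P_*$ can be read from the outlying eigenvectors of $X(u)$. We call $u$ *uninformative* if $\vartheta(u)\to0$; see Remark 1 in Section D. A random $u$ is informative only when $d\gg\sqrt{pT}$.

## 3 The Landscape of Over-Specified SS-TPCA

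**Theorem 1.** *There is a constant $C_0=C_0(M)$ with the following property. Let $2r\le s\le p/2$, and suppose that $s\ge p/M$ or $sr\ge T\log p$. If*
$$d^2r\ \ge\ \frac ps\cdot p\,(\sqrt T+r)\,(\log p)^{C_0},\tag{2}$$
*then, with probability at least $1-3p^{-2}$, every local maximizer $(u,P)$ of $f$ satisfies $\vartheta(u)\ge\log p$.*

For $s=\lfloor p/2\rfloor$ and bounded $r$, condition (2) is $d\gtrsim p^{1/2}T^{1/4}$ up to logarithms. One further sweep turns any such local maximizer into an accurate estimate.

> **Algorithm 2 (rank reduction).** Given $\hat u\in\mathbb S$:
> 1. Let $P'$ project onto the eigenvectors of $X(\hat u)$ with $|\lambda_i|>\frac12\sqrt p\log p$, and set $\tilde r=\operatorname{rank}P'$.
> 2. Set $\tilde u=\mathcal X[P']/\|\mathcal X[P']\|$.
> 3. Let $\tilde P$ project onto the top $\tilde r$ eigenvectors of $X(\tilde u)$.

**Corollary 1.** *Under the conditions of Theorem 1, the following holds with probability at least $1-4p^{-2}$. For almost every $u^{(0)}$, Algorithm 2 applied to the limit of Algorithm 1 returns*
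$$\tilde r=r,\qquad \|\tilde u-u_*\|+\|\tilde P-P_*\|\le C\sqrt p/d .$$

The bound on $\tilde P$ is the rate of ordinary PCA applied to $X(u_*)$, that is, with the loading known.

Over-specification does have a cost.

**Theorem 2.** *For any $s$, the global maximizer $\hat u$ of $F$ satisfies*
$$\mathbb E\,\vartheta(\hat u)\le\frac{3d}{\sqrt{pT}}+\frac{4d^2r}{s\sqrt T}.$$
*In particular, $\vartheta(\hat u)\to0$ in probability if $d^2r=o(s\sqrt T)$.*

Thus for $s\asymp p$ and $r\le\sqrt T$, condition (2) is sharp up to logarithms. By contrast, at $s=r$ the global maximizer is consistent as soon as $d\gg\sqrt p$. Indeed, comparison with $(u_*,P_*)$ gives
$$\langle\hat u,u_*\rangle\langle\hat P,P_*\rangle/r\ge1-2\max_{u\in\mathbb S}\|E(u)\|/d .$$
The difficulty at the true rank lies in the other local maxima.

**Theorem 3.** *For any $s$ and $\delta\in(0,1)$, with probability at least $\frac12-\delta-\frac{dr\sqrt s}{2p}$, the function $f$ has a local maximizer $(u,P)$ with*
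$$|\langle u,u_*\rangle|\le(\delta T)^{-1/2},\qquad\langle P,P_*\rangle\le\frac{sr}{\delta p}.$$

Take $s=r$ bounded and $d=o(\sqrt{pT})$, and let $\delta\to0$ slowly. With probability at least $1/2-o(1)$, there is a local maximizer with $\vartheta(u)\to0$ and $\langle P,P_*\rangle\to0$. It is an attracting fixed point of Algorithm 1 (Section A).

For bounded $r$, ignoring logarithms, the signal strengths required are as follows.

| Working rank | Global maximizer informative | All local maximizers informative |
|---|---|---|
| $s=r$ | $p^{1/2}$ | at least $p^{1/2}T^{1/2}$ |
| $s=\lfloor p/2\rfloor$ | $p^{1/2}T^{1/4}$ | $p^{1/2}T^{1/4}$ |

Raising the rank moves both thresholds to the conjectured computational limit. Up to logarithms, the signal strengths given up are those at which no efficient method is expected to work.

### 3.1 Connection with Classical PCA

If the fitted network had free eigenvalues and rank $p$, the objective would be $\|X(u)\|_F$. That is classical PCA of the vectorized networks, and its landscape is benign because it is an eigenproblem. The projector constraint prevents this reduction. For even $p$ and $s=p/2$,
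$$F(u)=\tfrac12\operatorname{tr}X(u)+\tfrac12\min_{c\in\mathbb R}\|X(u)-cI\|_*,$$
where $\|\cdot\|_*$ is the nuclear norm. Theorem 1 does not say that the local maxima of this function are few or global. It says that none lies in the band $\{\vartheta<\log p\}$. It also applies far from full rank: for $r=1$, it improves polynomially on $\sqrt{pT}$ whenever $s\ge p^{\varepsilon}\max(T,p/\sqrt T)$ for a fixed $\varepsilon>0$.

### 3.2 Proof Outline

Let $(\lambda_i,v_i)$ be the eigenpairs of $X(u)$. The curvature of $F$ in a unit direction $h\perp u$ is
$$2\sum_{i\le s<j}\frac{(v_i^\top X(h)v_j)^2}{\lambda_i-\lambda_j}-\sum_{i\le s}\lambda_i .\tag{3}$$
For pure noise, both terms have order $s\sqrt p$. They cancel to leading order, because eigenvalue repulsion balances the confining potential of the GOE. Eigenvalue rigidity bounds the net concavity by roughly $\sqrt{pT}$, even on events of probability $e^{-T}$.

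In the direction of $u_*$, the signal adds positive curvature of order at least $d^2J/\sqrt p$, where $J=\|PP_*(I-P)\|_F^2$. A large working rank forces the signal subspace to meet both the retained and the discarded eigenvectors, so that $J$ is roughly $sr/p$ or more. Comparing $d^2sr/p^{3/2}$ with $\sqrt{pT}$ gives the main term of (2).

To treat all local maxima at once we use a Kac–Rice bound, as Ben Arous et al. (2019) did at rank one. Hadamard's inequality reduces its determinant to a product of conditionally independent terms of the form (3).

## 4 Discussion

The working rank of SS-TPCA trades statistical sensitivity for a simpler landscape, and rank $p/2$ balances the two at the computational threshold. The reduction step matters: for bounded $r$ and $d\ll\sqrt{pT}$, Theorem 2 shows that the optimal rank-$p/2$ loading is itself asymptotically orthogonal to $u_*$ as $T\to\infty$.

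We have not bounded the number of iterations of Algorithm 1, so Corollary 1 is not a running-time guarantee. For $s\ll p$ we do not claim that the factor $p/s$ in (2) is optimal, and we do not know whether a condition like $sr\gtrsim T$ is necessary. The proofs also rely on Gaussian noise, and Bernoulli edges would need new arguments.

# Supplementary Materials

Throughout, $n=T-1$.

## A Critical Points and Convergence

If $\lambda_s(X(u))>\lambda_{s+1}(X(u))$, then $P(\cdot)$ and $F$ are smooth near $u$ in $\mathbb R^T$. Eigenvalue perturbation gives $\nabla F(u)=\mathcal X[P(u)]$ and a Euclidean Hessian $Q_u$, where $h^\top Q_uh$ is the first term of (3). Thus $Q_u\succeq0$, $Q_uu=0$ and $\langle\nabla F(u),u\rangle=F(u)$. The Hessian on the sphere is $H_u=Q_u-F(u)I$, acting on $u^\perp$.

**Lemma 1.** *For any $d\ge0$, the following hold almost surely.*

1. *The function $f$ has finitely many critical points. At each of them, its Hessian is nonsingular and $X(u)$ has simple spectrum.*
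2. *If $n\le s(p-s)$, then at each critical point the map $h\mapsto PX(h)(I-P)$ is injective on $u^\perp$.*
3. *Each local maximizer $(u,P)$ has $P=P(u)$ and $H_u\prec0$.*

*Proof.* A pair $(u,P)$ is critical exactly when $PX(u)(I-P)=0$ and $\langle X(h),P\rangle=0$ for all $h\perp u$. These are $s(p-s)+n=\dim(\mathbb S\times\mathcal G_s)$ independent linear conditions on $\mathcal X$. Hence the critical triples $(u,P,\mathcal X)$ form a smooth vector bundle whose total dimension is that of the tensor space.

The differential of the projection $(u,P,\mathcal X)\mapsto\mathcal X$ is singular exactly when the Hessian of $f$ is singular. Sard's theorem gives nonsingularity almost surely, and compactness then gives finiteness.

In each fibre, the diagonal blocks of $X(u)$ and the off-diagonal blocks of $X(h)$, $h\perp u$, are unconstrained. A repeated eigenvalue, or a failure of part 2, is therefore a null subset of each fibre. A smooth map between manifolds of equal dimension sends null sets to null sets. This proves parts 1 and 2.

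At a critical point, $P$ is spanned by eigenvectors of $X(u)$. Unless these are the top $s$, rotating one toward a larger discarded eigenvalue increases $f$. So a local maximizer has $P=P(u)$. Its Hessian is negative definite, and restricting it to the graph of $P(\cdot)$ gives $H_u\prec0$. ∎

Write $\Psi=\nabla F/\|\nabla F\|$ for the update map. At a local maximizer, $0\preceq Q_u\prec F(u)I$. Hence $\Psi(u)=u$ and $D\Psi(u)=Q_u/F(u)$ is a contraction. This justifies the remark after Theorem 3.

**Proof of Proposition 1.** We adapt the stable manifold argument of Lee et al. (2019). Let $\Omega$ be the open set of $u\in\mathbb S$ at which $X(u)$ has simple spectrum, $F(u)\ne0$, and $Q_u\succ0$ on $u^\perp$. Each fixed $u$ lies in $\Omega$ almost surely, so by Fubini's theorem $\Omega$ almost surely has full measure.

For $u\in\Omega$ and nonzero $h\perp u$, the vector $Q_uh$ is nonzero and orthogonal to $u$. It is therefore not parallel to $\nabla F(u)$, and $\Psi$ is a local diffeomorphism on $\Omega$. Preimages of null sets are consequently null, and almost every orbit stays in $\Omega$.

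Along such an orbit, put $g_k=\nabla F(u^{(k)})$. Then $\|g_{k+1}\|\ge F(u^{(k+1)})\ge\|g_k\|$, and
$$F(u^{(k+1)})-F(u^{(k)})\ge\|g_k\|-\langle g_k,u^{(k)}\rangle\ge\tfrac12\|g_0\|\,\|u^{(k+1)}-u^{(k)}\|^2 .$$
So the increments tend to zero. At every limit point $(u,P)$, the projector $P$ maximizes $f(u,\cdot)$ and $\mathcal X[P]=F(u)u$ with $F(u)>0$. Such points are critical, hence finite in number. The orbit therefore converges to a single $\bar u$, which lies in $\Omega$ by Lemma 1.

The matrix $H_{\bar u}$ is the Schur complement of the negative definite $P$-block in the Hessian of $f$, so it is nonsingular. If $H_{\bar u}\prec0$, then $(\bar u,P(\bar u))$ is a local maximizer. Otherwise $D\Psi(\bar u)=Q_{\bar u}/F(\bar u)$ is hyperbolic with an eigenvalue above one. By the stable manifold theorem, an orbit converging to $\bar u$ must enter a fixed submanifold of positive codimension. The iterated preimages of these finitely many submanifolds form a null set. ∎

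## B Three Spectral Estimates

Let $\varrho(x)=\frac1{2\pi}\sqrt{(4p-x^2)_+}$ be the semicircle density of total mass $p$, and let $\bar N(x)=\int_x^\infty\varrho$. For symmetric $A$, define
$$N_A(x)=\#\{i:\lambda_i(A)>x\},\qquad D(A)=\sup_x|N_A(x)-\bar N(x)| .$$
The first estimate is a form of eigenvalue rigidity. Its proof is the loop equation argument of Bourgade et al. (2022), specialized to the GOE.

**Lemma 2.** *If $G$ is GOE and $q\ge L$, then $\|D(G)\|_q\le CL\sqrt q$.*

*Proof.* We may take $q$ to be an even integer. Fix $z=x+\mathrm i\eta$ with $|x|\le2\sqrt p$ and $\eta>0$. Put
$$g_i=\frac1{z-\lambda_i},\quad S=\sum_ig_i,\quad S_0=\int\frac{\varrho(\lambda)\,d\lambda}{z-\lambda},\quad R=S^2-zS+p .$$
Let $w=z-2S$ and $w_0=z-2S_0$. Recall that $|S_0|\le\sqrt p$ and $w_0^2=z^2-4p$, so $w^2-w_0^2=4R$.

The unordered eigenvalues have density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|\,e^{-\sum\lambda_i^2/4}$. Integration by parts, with $g_i-g_j=(\lambda_i-\lambda_j)g_ig_j$, gives
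$$\mathbb E\Big[\Big(R+\sum_ig_i^2\Big)\phi+2\sum_ig_i\,\partial_i\phi\Big]=0,\qquad\phi=R^{q/2-1}\bar R^{q/2}.$$
Since $\operatorname{Im}w=\eta+2\eta\sum|g_i|^2$, we have $\sum|g_i|^2\le|w|/(2\eta)$ and $\sum|g_i|^3\le|w|/(2\eta^2)$. Also $\partial_iR=-wg_i^2$. With $b=\sqrt q/\eta$, Hölder's inequality yields
$$\|R\|_q^2\le b\|w\|_q\|R\|_q+b^2\|w\|_q^2 .$$
Hence $\|R\|_q\le2b\|w\|_q\le2b(|w_0|+2\|R\|_q^{1/2})$, and so $\|R\|_q\le C(b^2+b|w_0|)$.

Both $w$ and $w_0$ have positive imaginary part, and $\operatorname{Re}w_0^2<0$. Thus $|w+w_0|\ge|w_0|/\sqrt2$, which also gives $|w-w_0|\le C|w+w_0|$. It follows that
$$|w-w_0|\le C\min\big(|R|/|w_0|,\ |R|^{1/2}\big).$$
Using the first bound if $b\le|w_0|$ and the second otherwise, we obtain
$$\|S-S_0\|_q\le C\sqrt q/\eta .\tag{4}$$

Next, $\pi(\bar N-N_G)(x)=\int_0^\infty\operatorname{Re}(S-S_0)\,d\eta$ almost surely. We split this integral into three ranges.

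- On $[p^{-2},p^2]$, its $L^q$ norm is at most $CL\sqrt q$ by (4).
- For $\eta>p^2$, we have $|S-S_0|\le p(\|G\|+2\sqrt p)/\eta^2$, which contributes at most $C\sqrt q$.
- For $\eta<p^{-2}$, the term $S_0$ and the eigenvalues farther than $p^{-1/2}$ from $x$ contribute at most $2$. Each remaining eigenvalue contributes at most $\pi/2$. Their number is at most $2p^{-1/2}|S(x+\mathrm ip^{-1/2})|$, whose $L^q$ norm is at most $C\sqrt q$ by (4).

Finally, by monotonicity, $D(G)\le1+\max_j|N_G(x_j)-j|$, where the $p+1$ points $x_j\in[-2\sqrt p,2\sqrt p]$ satisfy $\bar N(x_j)=j$. The maximum costs a factor $(p+1)^{1/q}\le C$. ∎

The second estimate quantifies the cancellation in (3).

**Lemma 3.** *Let $A$ be symmetric, $s\le p/2$ and $\eta>0$. Then*
$$\Delta_\eta(A):=\sum_{i\le s}\lambda_i-\sum_{i\le s<j}\frac2{\lambda_i-\lambda_j+\eta}\le CL\,(\|A\|+\sqrt p)\,\big(D(A)+1+\eta\sqrt p\big).$$

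*Proof.* Let $\gamma:[0,p]\to[-2\sqrt p,2\sqrt p]$ be the decreasing inverse of $\bar N$. Since $\varrho\le\sqrt p$, we have $\gamma(x)-\gamma(y)\ge(y-x)/\sqrt p$ for $x<y$.

On the support of $\varrho$, $\mathrm{p.v.}\!\int\varrho(y)(x-y)^{-1}dy=x/2$. Integrate this against $\varrho$ over $x>\gamma(s)$. Pairs with both points above $\gamma(s)$ cancel, leaving
$$\int_0^s\gamma=\int_0^s\!\!\int_s^p\frac{2\,dy\,dx}{\gamma(x)-\gamma(y)} .\tag{5}$$

Write $D=D(A)$ and $k=\lceil D+\eta\sqrt p\rceil$. For every $i$ we have $i-D\le\bar N(\lambda_i)\le i-1+D$. Thus for $k<i\le s<j\le p-k$,
$$\lambda_i+\eta\le\gamma(i-k),\qquad\lambda_j\ge\gamma(j+k-1).$$
Compare the term $(i,j)$ with the unit square $[i-k-1,i-k]\times[j+k-1,j+k]$. The double sum in $\Delta_\eta$ is then at least the integral in (5) with the strips $\{s-x<k\}$ and $\{y-s<k\}$ removed. Those strips contribute at most
$$4\sqrt p\int_0^k\!\!\int_0^p\frac{dy\,dx}{x+y}\le Ck\sqrt p\,L .$$
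Since $\gamma\ge0$ on $[0,s]$, we also have $\sum_{i\le s}\lambda_i\le k\|A\|+\int_0^s\gamma$. Subtracting proves the claim. ∎

The third estimate shows that the signal subspace is very unlikely to split cleanly between the retained and discarded eigenvectors.

**Lemma 4.** *Let $A=\theta P_*+G$ with $G$ GOE, and let $r\le s\le p/2$. Let $P$ be the top-$s$ eigenprojector of $A$ and $J=\|PP_*(I-P)\|_F^2$. Conditionally on the eigenvalues $\lambda$ of $A$, for all $t\ge0$,*
$$\mathbb E[e^{-tJ}\mid\lambda]\le\Big(1+\frac t{p+2+|\theta|\,\|A\|}\Big)^{-r(s-r+1)/2}.$$

*Proof.* Write $A=O\Lambda O^\top$, with random eigenvector signs, and set $U=O^\top V_*$. The density of $A$ is proportional to $\exp(-\|A\|_F^2/4+\theta\langle A,P_*\rangle/2)$. So, given $\Lambda$, the law of $U$ is the uniform law on $p\times r$ orthonormal frames, tilted by $\exp(\frac\theta2\operatorname{tr}U^\top\Lambda U)$.

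A uniform frame can be written as
$$U=\begin{pmatrix}O_1Y^{1/2}\\O_2(I-Y)^{1/2}\end{pmatrix}O_3,\qquad Y=\operatorname{diag}(y_1,\dots,y_r).$$
Here $O_1,O_2,O_3$ are uniform frames of sizes $s\times r$, $(p-s)\times r$ and $r\times r$, and all four factors are independent. The vector $y\in(0,1)^r$ has density proportional to
$$\prod_{k<l}|y_k-y_l|\prod_ky_k^{a-1}(1-y_k)^{b-1},\qquad a=\tfrac{s-r+1}2\le b=\tfrac{p-s-r+1}2$$
(Muirhead, 1982, Theorem 3.3.4). Condition also on $O_1,O_2,O_3$. The tilt multiplies this density by $e^{\sum c_ky_k}$, where $|c_k|\le|\theta|\,\|A\|$. Call the resulting density $\pi$.

We have $J=\sum j_k$ with $j_k=y_k(1-y_k)$. Put $\xi_k=j_k(1-2y_k)$. Then
$$\partial_k\xi_k=1-6j_k,\qquad\frac{\xi_k-\xi_l}{y_k-y_l}=(1-y_k-y_l)^2-j_k-j_l .$$
With $K=p+2+|\theta|\,\|A\|$, these identities give
$$\frac1\pi\sum_k\partial_k(\xi_k\pi)=\sum_k\big[a(1-y_k)+by_k-(2a+2b+2)j_k+c_k\xi_k\big]+\sum_{k<l}\frac{\xi_k-\xi_l}{y_k-y_l}\ \ge\ ra-KJ .$$
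Also $\sum_k\xi_k\partial_kJ\le J$. Now integrate $\sum_k\partial_k(\xi_ke^{-tJ}\pi)$ over $(0,1)^r$. The boundary terms vanish because $a,b>0$, so
$$\mathbb E\big[(ra-(K+t)J)e^{-tJ}\big]\le0 .$$
Thus $\frac d{dt}\log\mathbb Ee^{-tJ}\le-ra/(K+t)$, and integrating in $t$ proves the claim. ∎

## C Proofs of Theorem 1 and Corollary 1

Let $\mathcal B=\{u\in\mathbb S:\vartheta(u)<L\}$, and let $\mathcal N$ be the number of local maximizers with $u\in\mathcal B$. We show that $\mathbb E\mathcal N\le3p^{-2}$.

For fixed $u\in\mathcal B$, put $\alpha=\langle u,u_*\rangle$, $\beta=\sqrt{1-\alpha^2}$ and $\theta=d\alpha$. Then $|\theta|<L\sqrt p$, and (2) gives $\beta^2\ge1/2$. Choose an orthonormal basis $h_1,\dots,h_n$ of $u^\perp$ with $h_1=(u_*-\alpha u)/\beta$. Then
$$A:=X(u)=\theta P_*+G,\qquad X(h_1)=d\beta P_*+G_1,\qquad X(h_k)=G_k\quad(k\ge2),$$
where $G,G_1,\dots,G_n$ are independent GOE matrices. Define $\mathcal D_u=\det(-H_u)\mathbf 1\{H_u\prec0\}$, taken to be zero if $\lambda_s=\lambda_{s+1}$.

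**Step 1: a Kac–Rice bound.** Let $\omega_n$ be the volume of the unit $n$-ball. By Lemma 1, the spherical gradient of $F$ has a nondegenerate zero at each local maximizer. A change of variables near each of them gives
$$\mathcal N\le\liminf_{\epsilon\to0}\frac1{\omega_n\epsilon^n}\int_{\mathcal B}\mathbf 1\{\|\operatorname{grad}F(u)\|\le\epsilon\}\,\mathcal D_u\,du .$$
Given $A$, the gradient coordinates $\sum_{i\le s}v_i^\top X(h_k)v_i$ are independent Gaussians of variance $2s$. They are independent of $H_u$, which involves only the entries $v_i^\top X(h_k)v_j$ with $i\le s<j$. Their joint density is at most $(4\pi s)^{-n/2}$, and $\mathbb S$ has volume at most $(C/T)^{n/2}$. By Fatou's lemma,
$$\mathbb E\mathcal N\le\Big(\frac C{sT}\Big)^{n/2}\sup_{u\in\mathcal B}\mathbb E\,\mathcal D_u .\tag{6}$$

**Step 2: factoring the determinant.** Put $Y_k=-h_k^\top H_uh_k$. Hadamard's inequality gives $\mathcal D_u\le\prod_k(Y_k)_+$, and the $Y_k$ are independent given $A$.

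For $g\sim N(0,1)$, $\mu\in\mathbb R$ and $c>0$,
$$\mathbb Ee^{-c(g+\mu)^2}=(1+2c)^{-1/2}e^{-c\mu^2/(1+2c)}\le\exp\Big(-\frac{c(1+\mu^2)}{1+2c}\Big).$$
Apply this to each term of (3) with $c=2t/(\lambda_i-\lambda_j)$. The means vanish for $k\ge2$. For $k=1$, their squares sum to $d^2\beta^2J$. Hence, for $t>0$,
$$\mathbb E[e^{tY_k}\mid A]\le\exp\Big(t\Delta_{4t}(A)-\mathbf 1_{k=1}\frac{t\,d^2J}{2\|A\|+4t}\Big).\tag{7}$$

Define the following functions of the eigenvalues of $A$:
$$a=\|A\|+\sqrt p,\qquad m=D(A)+\sqrt T,\qquad Z=amL .$$
If $t\le T/Z$, then $t\sqrt p\le\sqrt T\le m$. Lemma 3 then gives $\Delta_{4t}(A)\le CZ$, and we also have $2\|A\|+4t\le Ca$.

Use $y_+\le e^{ty}/t$ in (7), with $t=1/Z$ for $k\ge2$ and $t=T/Z$ for $k=1$. Since $T\le2n$,
$$\mathbb E[\mathcal D_u\mid A]\le(CZ)^n\exp\Big(-\frac{Td^2J}{CaZ}\Big).$$
Now apply Lemma 4. We have $p+2+|\theta|\,\|A\|\le Ca^2L$ and $r(s-r+1)/2\ge\nu:=sr/4$. Therefore
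$$\mathbb E\,\mathcal D_u\le\mathbb E[(CZ)^n\psi],\qquad\psi=\Big(1+\frac{Td^2}{Ca^4mL^2}\Big)^{-\nu}.\tag{8}$$

**Step 3: moments.** Interlacing gives $D(A)\le D(G)+r$. By Lemma 2 and Gaussian concentration of $\|G\|$, for $q\ge L$,
$$\|a\|_q\le C(L\sqrt p+\sqrt q),\qquad\|m\|_q\le C(L\sqrt q+\sqrt T+r).\tag{9}$$
Taking $q=4TL$ gives $\|Z\|_{2n}\le CL^{7/2}r\sqrt{pT}$. By (6), (8) and the Cauchy–Schwarz inequality, for large $p$,
$$\mathbb E\mathcal N\le\Gamma^T\sup_{u\in\mathcal B}\|\psi\|_2,\qquad\Gamma=L^4r\sqrt{p/s}.$$

Put $x=T\log\Gamma+2L$, so that $L\le x\le CTL$. Apply (9) with $q=2x$ and Markov's inequality. Outside an event of probability $2e^{-2x}$, we have $a\le CL\sqrt p$ and $m\le CL^{3/2}(\sqrt T+r)$. Since $\psi\le1$,
$$\|\psi\|_2\le\sqrt2\,e^{-x}+(1+z)^{-\nu},\qquad z=\frac{Td^2}{p^2(\sqrt T+r)L^8}.$$

**Step 4: conclusion.** If $sr\ge TL$, then $x/\nu\le C$. If $s\ge p/M$, then
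$$\frac x\nu\le\frac{4M^2\log(CL^4r)}r+\frac{8ML}p\le C\log L .$$
In both cases $xe^{x/\nu}\le TL^C$. Condition (2) gives $\nu z\ge TL^{C_0-8}/4$. For $C_0$ large enough,
$$z\ge(x/\nu)e^{x/\nu}\ge e^{x/\nu}-1 .$$
Thus $(1+z)^{-\nu}\le e^{-x}$, and $\mathbb E\mathcal N\le3\Gamma^Te^{-x}=3p^{-2}$. This proves Theorem 1. ∎

**Proof of Corollary 1.** The hypotheses imply $n\le s(p-s)$. By Proposition 1 and Theorem 1, the limit $\hat u$ has $\vartheta(\hat u)\ge L$.

A $\frac12$-net of $\mathbb S$ and the bound $\mathbb P(\|G\|>2\sqrt p+t)\le2e^{-t^2/4}$ give
$$\kappa:=\max_{u\in\mathbb S}\|E(u)\|\le C\sqrt p$$
with probability at least $1-e^{-p}$. On this event, Weyl's inequality gives $\tilde r=r$. The Davis–Kahan theorem gives $\|P'-P_*\|\le C/L$, so $\langle P',P_*\rangle\ge r/2$.

Since $\mathcal X[P']=d\langle P',P_*\rangle u_*+\mathcal E[P']$ and $\|\mathcal E[P']\|\le r\kappa$, we obtain $\|\tilde u-u_*\|\le4\kappa/d$. Then $\|X(\tilde u)-dP_*\|\le5\kappa$, and a second application of Davis–Kahan gives $\|\tilde P-P_*\|\le C\kappa/d$. ∎

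## D Proof of Theorem 2

By rotational invariance, we may take $u_*$ uniform on $\mathbb S$ and independent of $\mathcal E$. Let $F_0$ be the function $F$ computed from $\mathcal E$ alone. Separating traces gives
$$F_0(u)=\tilde F(u)+\langle\tau,u\rangle,\qquad\tau=\tfrac sp(\operatorname{tr}E_t)_t\sim N(0,\sigma^2I),\qquad\sigma^2=2s^2/p .$$
Here $\tilde F$ depends only on the traceless parts of the slices, so it is independent of $\tau$. The function
$$\Phi(v)=\max_{u\in\mathbb S}\{\tilde F(u)+\langle v,u\rangle\}$$
is convex and $1$-Lipschitz.

Write $u_*=g/\|g\|$ with $g\sim N(0,I_T)$, and let $\mu=\mathbb E\|g\|\ge\sqrt{T/2}$. Then $\mathbb E[g\mid u_*]=\mu u_*$. For $b\in\mathbb R$, put $c=\sqrt{1+b^2/(\sigma\mu)^2}$. Jensen's inequality gives
$$\mathbb E\Phi(\tau+bu_*)\le\mathbb E\Phi(\tau+bg/\mu)=\mathbb E\Phi(c\tau)\le\mathbb E\Phi(\tau)+\frac{b^2}{2\sigma\mu}.$$

Let $u_0$ maximize $F_0$ and put $\alpha_0=\langle u_0,u_*\rangle$, so that $\mathbb E|\alpha_0|\le T^{-1/2}$. Take $b=2dr$ and define
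$$R_\pm=\Phi(\tau\pm bu_*)-\Phi(\tau)\mp b\alpha_0\ge0 .$$
The preceding bound gives $\mathbb E(R_++R_-)\le b^2/(\sigma\mu)$.

Let $\hat\alpha=\langle\hat u,u_*\rangle$. Since $|F(u)-F_0(u)|\le dr|\langle u,u_*\rangle|$ and $F(\hat u)\ge F(u_0)$,
$$F_0(\hat u)\ge\Phi(\tau)-dr(|\hat\alpha|+|\alpha_0|).$$
On the other hand,
$$F_0(\hat u)+b|\hat\alpha|\le\max_\pm\Phi(\tau\pm bu_*)\le\Phi(\tau)+b|\alpha_0|+R_++R_- .$$
Together these give $dr|\hat\alpha|\le3dr|\alpha_0|+R_++R_-$. As $\sigma\mu\ge s\sqrt{T/p}$,
$$\mathbb E|\hat\alpha|\le\frac3{\sqrt T}+\frac{4dr\sqrt p}{s\sqrt T}.$$
Multiplying by $d/\sqrt p$ proves the bound. The last claim follows because $d^2/(pT)\le d^2r/(s\sqrt T)$. ∎

**Remark 1.** Suppose $r$ is fixed and $T=o(p)$. Then the extreme eigenvectors at an uninformative point miss the signal, even if the point is chosen using the data.

For GOE $G$, both $\lambda_{2r}(G)/\sqrt p$ and $\lambda_1(G+\sqrt pP_*)/\sqrt p$ tend to $2$ (Capitaine et al., 2009). Gaussian concentration and nets of size $e^{O(T)}$ make both limits uniform over $G=E(u)$, $u\in\mathbb S$. Let $\vartheta(u)\le1/2$, and let $v$ be one of the top $r$ unit eigenvectors of $X(u)$. By interlacing,
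$$2-o(1)\le v^\top X(u)v/\sqrt p\le2+o(1)-\tfrac12\|P_*v\|^2 .$$
Hence $\|P_*v\|\to0$ in probability, uniformly over such $u$. Replacing $u$ by $-u$ covers the bottom $r$ eigenvectors.

## E Proof of Theorem 3

By invariance, take $u_*$ and $P_*$ uniform and independent of each other and of $\mathcal E$. For $e\in\mathbb S$ and $\Pi\in\mathcal G_r$, define
$$W(e,\Pi)=\max_{u,P}\big\{\langle E(u),P\rangle-d\,|\langle u,e\rangle|\,\langle P,\Pi\rangle\big\}.$$
Let $(\bar u,\bar P)$ attain $W(u_*,P_*)$, chosen as a measurable function of $(\mathcal E,u_*u_*^\top,P_*)$. Put $\bar\alpha=\langle\bar u,u_*\rangle$ and $\bar y=\langle\bar P,P_*\rangle$. If $\bar\alpha<0$, the penalized objective equals $f$ near $(\bar u,\bar P)$, so this pair is a local maximizer of $f$.

**Step 1: $\bar\alpha$ is rarely zero.** Let $(u_0,P_0)$ maximize $\langle E(u),P\rangle$ subject to $u\perp u_*$, with value $W_0$. Then $\zeta=\langle E(u_*),P_0\rangle\sim N(0,2s)$ is independent of $y_0=\langle P_0,P_*\rangle$, and $\mathbb Ey_0=sr/p$.

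Rotating $u_0$ by a small angle $t>0$ toward $\operatorname{sign}(\zeta)u_*$ gives the penalized value
$$W_0\cos t+(|\zeta|-dy_0)\sin t .$$
This exceeds $W_0$ for small $t$ whenever $|\zeta|>dy_0$. Hence
$$\mathbb P(\bar\alpha=0)\le\mathbb P(|\zeta|\le dy_0)\le dr\sqrt s/p .$$

**Step 2: $\bar\alpha\ne0$ implies $\bar y>0$ almost surely.** Suppose $\bar\alpha\ne0$ and $\bar y=0$. The penalty is then smooth and minimal at $(\bar u,\bar P)$, so this pair is a critical point of $\langle E(u),P\rangle$. By Lemma 1 there are finitely many such points, and they do not depend on $P_*$. Almost surely none has $\langle P,P_*\rangle=0$.

**Step 3: both overlaps are small.** Condition on $\mathcal E$ and $P_*$, and let $e'$ be a fresh uniform vector. Define
$$\varphi(e)=\mathbb P_{e'}\{W(e',P_*)\le W(e,P_*)\}.$$
As for any distribution function evaluated at its own random variable, $\mathbb P(\varphi(u_*)\le\delta)\le\delta$.

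Suppose $\bar y>0$ and $|\bar\alpha|>(\delta T)^{-1/2}$. Whenever $|\langle\bar u,e'\rangle|<|\bar\alpha|$, the candidate $(\bar u,\bar P)$ shows that $W(e',P_*)>W(u_*,P_*)$. By Chebyshev's inequality, $\varphi(u_*)\le\delta$. Therefore
$$\mathbb P\big(\bar y>0,\ |\bar\alpha|>(\delta T)^{-1/2}\big)\le\delta .$$
The same argument with a fresh uniform $\Pi'$, using $\mathbb E\langle\bar P,\Pi'\rangle=sr/p$ and Markov's inequality, gives
$$\mathbb P\big(\bar\alpha\ne0,\ \bar y>sr/(\delta p)\big)\le\delta .$$

**Step 4: the sign.** With probability at least $1-2\delta-dr\sqrt s/p$, we have $0<|\bar\alpha|\le(\delta T)^{-1/2}$ and $\bar y\le sr/(\delta p)$. The measure-preserving map $u_*\mapsto-u_*$ preserves this event and reverses the sign of $\bar\alpha$. So $\bar\alpha<0$ on half of it. ∎
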